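\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert_\infty}

\title{A Sharp Berry-Esseen Bound for High-dimensional\\ Self-normalized Sums under Local Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the error of Gaussian approximation for the largest of $d$ self-normalized sums with an arbitrary correlation matrix. Call two coordinates neighbors if their absolute correlation exceeds $1/2$. Suppose that every neighborhood has at most $D$ elements, and that the standardized maximum over each neighborhood has third moment at most $B$. We prove that the Kolmogorov-Smirnov error is $O(g\log^{2/3}(eD)B^{1/3}n^{-1/6})$, where $n$ is the sample size and $g$ is the expected Gaussian maximum. This order is optimal jointly in $g$, $D$, $B$ and $n$. The bound requires neither a moment of the maximum over all coordinates nor a correlation gap. It follows from a dimension-free relative error bound that also covers infinite variances. We further show that no other choice of the Gaussian correlation matrix improves on $n^{-1/6}$, even when $d=2$.
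\end{abstract}

\section{Introduction}
Suppose that $X_1,\ldots,X_n\in\Real^d$ are independent copies of a centered random vector, with coordinates $X_{ij}$. We study the maximum $\norm{T_n}$ of the self-normalized sums
\[
T_{n,j}:=\frac{|\sum_{i=1}^nX_{ij}|}{(\sum_{i=1}^nX_{ij}^2)^{1/2}},\qquad j=1,\ldots,d,
\]
where $0/0:=0$.

For $d=1$ the theory is well developed. \citet{gine1997} characterized asymptotic normality, and \citet{bentkus1996} proved a Berry-Esseen bound in terms of truncated moments. \citet{jing2003} showed that a third moment gives a small relative error in the tail at all levels $t=o(n^{1/6})$. For large $d$ with independent coordinates, \citet{das2024} obtained nearly the classical rate.

\citet{chang2025} allowed arbitrary dependence between the coordinates. They introduced two measures of accuracy, which we adopt.
\begin{itemize}
\item \textbf{Best Gaussian approximation.} With the infimum taken over all $d\times d$ correlation matrices $R$, and $Z\sim N(0,R)$,
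\[
\Delta_n:=\inf_R\sup_{t\in\Real}\big|\Pb(\norm{T_n}\le t)-\Pb(\norm{Z}\le t)\big|.
\]
\item \textbf{Moment matching Gaussian approximation.} The quantity $\Delta_n^X$ is the same supremum evaluated at $R={\rm Corr}(X_1)$.
\end{itemize}
Their bound has order $\log^{5/4}(ed)\,n^{-1/8}$ when the standardized envelope $\max_j|X_{1j}|/\sigma_j$ has a bounded third moment. Here $\sigma_j^2=\E X_{1j}^2$.

Later work follows two lines. The first keeps the envelope moment. With a bounded third envelope moment and arbitrary correlations, \citet[Theorem 2.7]{cc2026} allow $\log d=o(n^{1/7})$, and their error is $n^{-1/6}\log^{7/6}n$ in polynomial dimension. They build on the central limit theorem of \citet{cckk2026}. The second line assumes only marginal moments. \citet{qiu2025} conjectured that these suffice for every correlation matrix, but this is false; see the account in \citet[Section 1.1]{cc2026}. Under marginal third moments, \citet{su2026} prove that uniform approximation over rectangles holds exactly when $d=o(\sqrt n)$. Exponential dimension is recovered under a \emph{correlation gap}, meaning that all pairwise correlations stay away from one (\citealp{su2026}; \citealp[Theorem 2.8]{cc2026}). The relative error bound of \citet{wu2026} assumes both a gap and an envelope moment.

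Both assumptions are global. The envelope moment can grow linearly in $d$ even for independent coordinates, and a single nearly duplicated coordinate destroys the gap. We show that it is enough to control the envelope \emph{locally}, over the coordinates that are strongly correlated with a given one. The ambient dimension then disappears from the relative error, and only the logarithm of the neighborhood size remains. The resulting Berry-Esseen bound contains that of \citet{chang2025}, and we prove a matching lower bound. Since the error is relative, it also justifies Gaussian critical values, including the conservative ones of \v{S}id\'ak, at levels tending to zero.

\paragraph{Notation.} We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a_+=a\vee0$. The symbol $\one\{\cdot\}$ is an indicator, while $\one$ alone is the vector of ones. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$. We use the bound $\phi(z)\le(1+z)\bar\Phi(z)$ for $z\ge0$. A number $r\in(0,1)$ is fixed throughout, and the reader may take $r=1/2$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $r$ and may change between occurrences.

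\section{Main Results}
Let $R$ be any correlation matrix, possibly singular, and let $Z\sim N(0,R)$. Define
\[
\Nc_j:=\{k:|R_{jk}|>r\},\qquad D:=\max_j|\Nc_j|,\qquad L:=\log(eD),\qquad g:=\E\norm{Z}.
\]
Always $j\in\Nc_j$, $D\le d$ and $\sqrt{2/\pi}\le g\le\sqrt{2\log(2d)}$. Given any scales $a_1,\ldots,a_d>0$, set
\[
U_{ij}:=\frac{X_{ij}}{a_j\sqrt n},\qquad Y_{ij}:=U_{ij}\one\{|U_{ij}|\le1\}.
\]
Fix $q\in(2,3]$. The bound involves the following quantities, all finite without any moment assumption:
\begin{align*}
p&:=n\max_j\Pb\Big(\max_{k\in\Nc_j}|U_{1k}|>1\Big),&\mu_q&:=n\max_j\E\max_{k\in\Nc_j}|Y_{1k}|^q,\\
\mu_1&:=n\norm{\E Y_1},&\varpi&:=\max_{j,k}\big|n\E[Y_{1j}Y_{1k}]-R_{jk}\big|.
\end{align*}
Put
\[
\eps:=\mu_1+(L\varpi)^{1/2}+L^{1-1/q}\mu_q^{1/q}.
\]

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $r$, such that for every $t\ge0$ with $p+(1+t)\eps\le c$,
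\begin{equation}\label{eq:relative}
\left|\frac{\Pb(\norm{T_n}>t)}{\Pb(\norm{Z}>t)}-1\right|\le C\{p+(1+t)\eps\}.
\end{equation}
Moreover, with no smallness condition,
\begin{equation}\label{eq:KS}
\sup_{t\in\Real}\big|\Pb(\norm{T_n}\le t)-\Pb(\norm{Z}\le t)\big|\le C(p+g\eps).
\end{equation}
\end{theorem}

We record two choices of the scales. The first is that of \citet{bentkus1996} and \citet{chang2025}, and permits infinite variances.

\begin{corollary}\label{cor:truncated}
Suppose that $a_j^2:=\sup\{b\ge0:\E[X_{1j}^2\one\{X_{1j}^2\le bn\}]\ge b\}$ is positive for every $j$. Then $R=n\E[Y_1Y_1^\top]$ is a correlation matrix, and with this choice
\begin{equation}\label{eq:truncated}
\Delta_n\le C\big(p+g\mu_1+gL^{2/3}\mu_3^{1/3}\big).
\end{equation}
If the variances are finite and $R={\rm Corr}(X_1)$ instead, the same bound holds for $\Delta_n^X$ after adding $Cg(L\varrho)^{1/2}$, where $\varrho:=n\max_j\E[U_{1j}^2\one\{|U_{1j}|>1\}]$.
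\end{corollary}

\begin{corollary}\label{cor:moment}
Suppose that $0<\sigma_j<\infty$ for every $j$. Take $R={\rm Corr}(X_1)$, and let
\[
B:=\max_j\E\max_{k\in\Nc_j}|X_{1k}/\sigma_k|^q,\qquad \eps_B:=\log^{1-1/q}(eD)\,B^{1/q}\,n^{1/q-1/2}.
\]
The left side of \eqref{eq:relative} is at most $C(1+t)\eps_B$ whenever $(1+t)\eps_B\le c$, and $\Delta_n^X\le Cg\eps_B$. For $q=3$ this reads
\begin{equation}\label{eq:third}
\Delta_n\le\Delta_n^X\le C\,g\,\log^{2/3}(eD)\,B^{1/3}\,n^{-1/6}.
\end{equation}
\end{corollary}

None of the four factors in the bound on $\Delta_n^X$ can be improved.

\begin{theorem}\label{thm:lower}
There is $c>0$ with the following property. Let $m\ge1$ be an integer, $D\ge2$ an even integer and $B_0\ge1$. Suppose that
\[
\rho:=\log^{1/2}(em)\,\log^{1-1/q}(eD)\,B_0^{1/q}\,n^{1/q-1/2}\le c.
\]
Then there is a symmetric distribution on $\Real^{mD}$ for which, in the notation of Corollary~\ref{cor:moment}, every neighborhood has $D$ elements, $g\asymp\log^{1/2}(em)$, $B\le2B_0$, and $\Delta_n^X\ge c\rho$. When $m=1$ and $D=2$, this distribution also satisfies $\Delta_n\ge c\rho$.
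\end{theorem}

\begin{remark}[Comparison with envelope bounds]
Replacing every local quantity in \eqref{eq:truncated} by its global upper bound gives
\[
\Delta_n\le C\Big\{n\Pb(\norm{U_1}>1)+\log^{1/2}(ed)\,\mu_1+\big(n\log^{7/2}(ed)\,\E\norm{Y_1}^3\big)^{1/3}\Big\}.
\]
In Theorem 1 of \citet{chang2025}, the last two terms are $(\log^{5/2}(ed)\mu_1)^{1/2}$ and $(n\log^5(ed)\E\norm{Y_1}^3)^{1/4}$, and the extra term for $\Delta_n^X$ is $\log(ed)\varrho^{1/2}$. Corollary~\ref{cor:truncated} therefore implies both parts of their theorem. The same replacement turns \eqref{eq:third} into the rate $\log^{7/6}(ed)n^{-1/6}$, whose exponents agree with those of \citet{cc2026}. The gain over that result comes from localizing the moment and the logarithm.
\end{remark}

\begin{remark}[What localization gains]
Let $q=3$. Suppose that $X_1$ consists of $m$ independent blocks of size at most $n^A$, for a fixed $A$. Allow any dependence within blocks, and let the standardized envelope of each block have a bounded third moment. Then \eqref{eq:third} tends to zero for $\log d=o(n^{1/3}/\log^{4/3}n)$. The global envelope moment can be of order $m$, and there need be no gap. The earlier results described above then give no approximation once $m\ge\sqrt n$.

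No block structure is needed, however. If the standardized marginal third moments are at most $K$, then $B\le DK$. Also $D\le\|R\|_{\rm op}/r^2$, since $\sum_kR_{jk}^2\le\|R\|_{\rm op}$. Thus bounded marginal third moments and a bounded largest eigenvalue give $\Delta_n^X\to0$ for $\log d=o(n^{1/3})$. They also give a vanishing relative error in the full scalar range $t=o(n^{1/6})$, for every $d$. Correlations may be arbitrarily close to $\pm1$.
\end{remark}

\subsection{Sketch of the proof}\label{sec:sketch}
We reduce Theorem~\ref{thm:main} to two smoothed estimates. Fix $t\ge0$ and write
\[
\bar t:=1+t,\qquad\eta:=p+\bar t\eps,\qquad\tau:=\eps/L,\qquad\beta:=\frac1{10\tau},\qquad\bar F(s):=\Pb(\norm{Z}>s).
\]
Here $\eps>0$, because $\mu_q=0$ forces $\varpi=1$. We assume that $\eta\le c$ with $c$ sufficiently small. In particular, $\bar t\tau\le\eta/L$.

Separate small and large entries by setting
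\[
W_{ij}:=U_{ij}\one\{|U_{ij}|\le\tau\},\quad
J^+_{ij}:=2\big(|U_{ij}|\wedge\bar t^{-1}\big)\one\{|U_{ij}|>\tau\},\quad
J^-_{ij}:=\begin{cases}J^+_{ij},&|U_{ij}|\le1/\bar t,\\ \infty,&|U_{ij}|>1/\bar t.\end{cases}
\]
For an index $\alpha=(j,\omega,b)$ with $1\le j\le d$, $\omega\in\{-1,1\}$ and $b\in\{0,\frac12,1\}$, let
\[
\zeta_{i\alpha}:=\omega W_{ij}-bt(W_{ij}^2-1/n),\qquad S_\alpha:=\sum_{i=1}^n\zeta_{i\alpha},\qquad G_\alpha:=\omega Z_j,\qquad J^\pm_{i\alpha}:=J^\pm_{ij}.
\]
Denote the covariance matrix of $G$ by $\Gamma$. Let $I^+$ be the set of indices with $b\in\{0,1\}$, and $I^-$ the set with $b=\frac12$. Define
\[
M^+:=\max_{\alpha\in I^+}\Big(S_\alpha+\sum_{i=1}^nJ^+_{i\alpha}\Big),\qquad
M^-:=\max_{\alpha\in I^-}\Big(S_\alpha-\sum_{i=1}^nJ^-_{i\alpha}\Big).
\]
Lemma~\ref{lem:sandwich} removes the denominators by showing that
\begin{equation}\label{eq:sandwich}
M^-\le M^+\qquad\text{and}\qquad\{M^->t\}\subseteq\{\norm{T_n}>t\}\subseteq\{M^+>t\}.
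\end{equation}
Let $f(y):=y/(1+y)$, and let $h(u):=f(e^{\beta u})$ be the logistic distribution function. Section~\ref{sec:proof} proves that, for $|s-t|\le1/\beta$,
\begin{align}
\E h(M^+-s)&\le(1+C\eta)\bar F(t),\label{eq:upper}\\
\E h(M^--s)&\ge(1-C\eta)\bar F(t).\label{eq:lower}
\end{align}

These estimates imply the theorem. Since $M^-\le M^+$, both expectations equal $(1+O(\eta))\bar F(t)$. From $|h''|\le\beta h'$ we get
\[
|\one\{u>0\}-h(u)|\le2h(u)(1-h(u))=2h'(u)/\beta\le e\{h(u+1/\beta)-h(u-1/\beta)\}.
\]
Taking $s=t$ and $s=t\pm1/\beta$ therefore gives $\Pb(M^\pm>t)=(1+O(\eta))\bar F(t)$. Together with \eqref{eq:sandwich}, this is \eqref{eq:relative}.

For \eqref{eq:KS} we may assume $p+\eps\le c/2$. Define $t_0\ge c/(2\eps)$ by $p+(1+t_0)\eps=c$. Markov's inequality gives $t\bar F(t)\le g$, so \eqref{eq:relative} bounds the absolute error by $C(p+g\eps)$ on $[0,t_0]$. For $t>t_0$, both tail probabilities are at most $C\bar F(t_0)\le Cg\eps$. For $t<0$, both equal one.

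\section{Comments on the proof technique and its limits}
Under an envelope moment, few observations contain a large entry, so one can discard them or condition on them. Under local moments, \emph{every} observation may be large in some coordinate. Two inequalities replace the truncation of whole observations.

The first, Lemma~\ref{lem:decouple}, makes the large entries independent of the small ones. It has no error term, and its only cost is to use five independent copies of them. The second, Lemma~\ref{lem:local}, concerns an independent nonnegative perturbation of a Gaussian maximum. It says that the tail at level $t$ grows by at most an exponential moment, at rate $O(1+t)$, of the perturbation over \emph{one} neighborhood. Self-normalization caps the upward effect of each observation at $O(1/(1+t))$. That exponential moment is thus controlled by a polynomial moment of the data. The same lemma, with Lemma~\ref{lem:gibbs}, shows that smoothing the maximum costs a shift of order $\log(eD)/\beta$, in place of the usual $\log(ed)/\beta$.

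Several other ingredients are known. Linearizing the denominator is standard in self-normalized moderate deviations \citep{jing2003}. The fact that deleting $k$ observations lowers a threshold $t$ at most to $\sqrt{t^2-k}$ is used by \citet{wu2026}. Lindeberg's method with a smooth maximum goes back to \citet{chatterjee2005}; see also \citet{cck2013}. Our Gaussian lemmas refine the conditioning argument behind the anti-concentration inequalities of \citet{nazarov2003} and \citet{cck2015}. The construction in Theorem~\ref{thm:lower} perturbs identical coordinates by rare observations, as does Example 2.3 of \citet{wu2026}. Lower bounds over rectangles, against the moment matching Gaussian, appear in \citet{cc2026} and \citet{su2026}.

We treat only the absolute maximum and $q\le3$, whereas those two papers also cover rectangles and higher moments. Absolute values are used in Lemmas~\ref{lem:sandwich} and~\ref{lem:local}. Over rectangles, a small fixed one-sided gap can worsen the exponent of $n$ \citep[Remark 2.2]{su2026}. Our optimality statement concerns $D\ge2$. With both a two-sided gap and an envelope moment, faster rates are available at suitable thresholds \citep[Theorem 2.12]{cc2026}. Finally, for $\Delta_n$ we determine the optimal dependence on $n$ and $B$, but not on $g$ and $D$.

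\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
It remains to establish \eqref{eq:upper} and \eqref{eq:lower}. We keep the notation and the assumption $\eta\le c$ of Section~\ref{sec:sketch}, and put $\lambda:=\bar t/(1-r)^2$. The definition of $\eps$ gives
\begin{equation}\label{eq:scales}
\mu_1\le\eps,\qquad\varpi\le\eps\tau,\qquad\mu_q\le\eps\tau^{q-1}.
\end{equation}
By Lemma~\ref{lem:moments}, $\norm{\zeta_i}\le1/(5\beta)$ and $1/n\le\tau^2$.

\paragraph{Proof of \eqref{eq:upper}}
Vectors are indexed by $I^+$ here. Let $A(x):=\sum_\alpha e^{\beta(x_\alpha-s)}$, so that $h(\max_\alpha x_\alpha-s)\le f(A(x))$. Let $\widehat J$ be a sum of $5n$ independent copies of $J_1^+$, independent of everything else. Apply Lemma~\ref{lem:decouple} to each observation in turn, conditionally on all other variables. Then apply Proposition~\ref{prop:swap} conditionally on $\widehat J$. This gives
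\[
\E h(M^+-s)\le\E f\big(A(S+\widehat J)\big)\le\E f\big(A(G+C_0\eps\one+\widehat J)\big).
\]
Let $E_0$ and $(E_\alpha)$ be further independent standard exponential variables. The minimum of $E_\alpha e^{-\beta(x_\alpha-s)}$ over $\alpha$ is exponential with rate $A(x)$. Hence
\[
f(A(x))=\Pb\Big(\max_\alpha\{x_\alpha+\beta^{-1}\log(E_0/E_\alpha)\}>s\Big).
\]
Since $s\ge t-1/\beta$, it follows that $\E h(M^+-s)\le\Pb(\max_j(|Z_j|+u_j)>t)$, where
\[
u_j:=(C_0\eps+\beta^{-1})+\widehat J_j+\beta^{-1}\max_{\omega,b}\big(\log(E_0/E_{(j,\omega,b)})\big)_+.
\]
By Lemma~\ref{lem:local}, it suffices to show that $\E\exp(\lambda\max_{j\in\Nc_k}u_j)\le1+C\eta$ for each $k$. The three summands of $u$ are independent, so we bound their contributions separately.

The constant contributes a factor of at most $e^{C\eta}$.

Next, $J^*:=\max_{j\in\Nc_k}J^+_{1j}$ satisfies $\bar tJ^*\le2$. Splitting according to whether $\max_{j\in\Nc_k}|U_{1j}|>1$ gives
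\[
n\bar t\,\E J^*\le2p+2\bar t\mu_q\tau^{1-q}\le2\eta.
\]
The second factor is therefore at most $(\E e^{\lambda J^*})^{5n}\le(1+C\bar t\,\E J^*)^{5n}\le e^{C\eta}$.

Finally, let $\Xi$ be the maximum of $E_0/E_{(j,\omega,b)}$ over the at most $4D$ indices with $j\in\Nc_k$. A union bound gives $\Pb(\Xi>y)\le4D/y$. With $\theta:=\lambda/\beta\le C\eta/L$, the third factor is
\[
\E(1\vee\Xi)^\theta\le\frac{(4D)^\theta}{1-\theta}\le e^{C\eta}.
\]
This proves \eqref{eq:upper}.

\paragraph{Proof of \eqref{eq:lower}}
Vectors are now indexed by $I^-$. For $y\in[0,\infty]^{I^-}$ define
\[
\pi_\alpha(x):=\frac{e^{\beta x_\alpha}}{\sum_{\alpha'}e^{\beta x_{\alpha'}}},\qquad
\Lambda(x,y):=\sum_\alpha\pi_\alpha(x)e^{\beta(x_\alpha-y_\alpha-s)}.
\]
Then $h(\max_\alpha(x_\alpha-y_\alpha)-s)\ge f(\Lambda(x,y))$. For $0\le v\le1/\bar t$, the event $J^-_{1j}>v$ implies $|U_{1j}|>\tau\vee(v/2)$. Consequently,
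\begin{equation}\label{eq:jump-tail}
n\max_j\Pb(J^-_{1j}>v)\le p+\mu_q\{\tau\vee(v/2)\}^{-q}.
\end{equation}
In particular, $\max_j\Pb(J^-_{1j}>0)\le\tau^2(p+\eps/\tau)\le1/8$. We may thus take independent variables $\xi_1,\ldots,\xi_n\in[0,\infty]$, independent of everything else, with $\Pb(\xi_i>v)=8\max_j\Pb(J^-_{1j}>v)$ for $v\ge0$. Let $\xi:=\sum_i\xi_i$. Integrating \eqref{eq:jump-tail} over $[0,1/\bar t]$ yields
\begin{equation}\label{eq:xi}
\E[1\wedge\bar t\xi]\le n\E[1\wedge\bar t\xi_1]\le8(p+4\bar t\mu_q\tau^{1-q})\le32\eta.
\end{equation}

Apply Lemma~\ref{lem:scalar} to each observation, then Proposition~\ref{prop:swap} conditionally on $\xi$, and then the concavity of $f$. We obtain
\begin{align*}
\E h(M^--s)&\ge\E f\big(\Lambda(S,\xi\one)\big)\ge\E f\big(\Lambda(G-C_0\eps\one,\xi\one)\big)\\
&\ge\E\sum_\alpha\pi_\alpha(G)\,h(G_\alpha-s-C_0\eps-\xi).
\end{align*}
Let $\ell$ be an independent variable with distribution function $h$, and set
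\[
v_0:=\frac{2\log D}{(1-r)\beta}\le C\eps,\qquad\Theta:=\beta^{-1}+C_0\eps+\xi+\ell_++v_0.
\]
The last expectation is at least $\E\sum_\alpha\pi_\alpha(G)\one\{G_\alpha>t+\Theta-v_0\}$. By \eqref{eq:xi} and $\E\ell_+\le1/\beta$, we have $\E[1\wedge\bar t\Theta]\le C\eta$.

Condition on $\Theta$, and suppose that $\bar t\Theta\le1$. Then $t+\Theta\le\bar t\le(1-r)\beta/2$. Lemma~\ref{lem:gibbs} bounds the conditional expectation from below by $(1-C\eta)\bar F(t+\Theta)$. Lemma~\ref{lem:local}, at level $t+\Theta$ and with $u=\Theta\one$, gives $\bar F(t+\Theta)\ge e^{-2\lambda\Theta}\bar F(t)$. Therefore
\[
\E h(M^--s)\ge(1-C\eta)\bar F(t)\,\E\big[e^{-2\lambda\Theta}\one\{\bar t\Theta\le1\}\big].
\]
The final expectation is at least $1-C\E[1\wedge\bar t\Theta]\ge1-C\eta$. This proves \eqref{eq:lower}, and with it Theorem~\ref{thm:main}.\qed

\begin{proof}[\bfseries Proof of Corollaries~\ref{cor:truncated} and~\ref{cor:moment}]
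For any scales, bounding $|U_{1j}U_{1k}|$ by the larger of the two squares gives
\begin{equation}\label{eq:cov-tail}
n\E|U_{1j}U_{1k}-Y_{1j}Y_{1k}|\le2\varrho,\qquad\varrho=n\max_j\E[U_{1j}^2\one\{|U_{1j}|>1\}].
\end{equation}
For the scales of Corollary~\ref{cor:truncated}, Lemma 1.3 of \citet{bentkus1996} gives $n\E Y_{1j}^2=1$. Hence $n\E[Y_1Y_1^\top]$ is a correlation matrix, for which $\varpi=0$. If $R={\rm Corr}(X_1)$, then $n\E[U_{1j}U_{1k}]=R_{jk}s_js_k$, where $s_j^2=n\E U_{1j}^2\in[1,1+\varrho]$. Thus $\varpi\le3\varrho$. In both cases apply \eqref{eq:KS} with $q=3$.

For Corollary~\ref{cor:moment}, take $a_j=\sigma_j$ and let $\theta:=Bn^{1-q/2}$. We may assume $\theta\le1$. Markov's inequality and $\E X_1=0$ show that $p$, $\mu_1$, $\mu_q$ and $\varrho$ are all at most $\theta$. By \eqref{eq:cov-tail}, $\varpi\le2\theta$. Hence $p+\eps\le CL^{1-1/q}\theta^{1/q}=C\eps_B$.
\end{proof}

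\subsection{Technical Lemmas}
\begin{lemma}\label{lem:sandwich}
The relations in \eqref{eq:sandwich} hold.
\end{lemma}
\begin{proof}[\bfseries Proof of Lemma~\ref{lem:sandwich}]
Fix $j$ and drop it from the notation. Put $Q:=\sum_iW_i^2$ and $V^2:=\sum_iU_i^2$. This coordinate contributes
\[
m^+=\Big|\sum_iW_i\Big|+t(1-Q)_++\sum_iJ_i^+,\qquad
m^-=\Big|\sum_iW_i\Big|+\frac t2(1-Q)-\sum_iJ_i^-
\]
to $M^+$ and $M^-$, respectively. Clearly $m^-\le m^+$.

If $m^->t$, then every $|U_i|\le1/\bar t$. So $J_i^-\ge|U_i|+tU_i^2/2$ whenever $|U_i|>\tau$. It follows that $|\sum_iU_i|>t(1+V^2)/2\ge tV$, that is, $T_{n,j}>t$.

Now suppose that $|\sum_iU_i|>tV$. Let $k$ be the number of entries with $|U_i|>1/\bar t$. If $k>t^2$, then also $k\ge\sqrt k>t$, so $m^+\ge2k/\bar t>t$. Assume $k\le t^2$. Let $V_1^2$ be the sum of squares of these $k$ entries. Let $S_0$ and $V_0^2$ be the sum and the sum of squares of the others. The Cauchy-Schwarz inequality, used twice, gives
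\[
|S_0|+\sqrt k\,V_1>tV\ge\sqrt{t^2-k}\,V_0+\sqrt k\,V_1.
\]
We have $V_0\ge\sqrt Q\ge Q\wedge1$. Moreover $t-\sqrt{t^2-k}\le2k/\bar t$. This is trivial for $k=0$; otherwise $t\ge1$ and the left side is at most $k/t$. Therefore $|S_0|>t(Q\wedge1)-2k/\bar t$. Since $|S_0|+2k/\bar t\le|\sum_iW_i|+\sum_iJ_i^+$, we conclude that $m^+>t$.
\end{proof}

\begin{lemma}\label{lem:moments}
We have $n^{-1/2}\le3\eps\tau^2\le\tau$ and $\norm{\zeta_1}\le2\tau$. For all $\alpha,\alpha'$,
\[
n|\E\zeta_{1\alpha}|\le C\eps,\qquad
|n\E[\zeta_{1\alpha}\zeta_{1\alpha'}]-\Gamma_{\alpha\alpha'}|\le C\eps\tau,\qquad
n\E|\zeta_{1\alpha}|^3\le C\eps\tau^2.
\]
\end{lemma}
\begin{proof}[\bfseries Proof of Lemma~\ref{lem:moments}]
Note that $W_{1j}=Y_{1j}\one\{|Y_{1j}|\le\tau\}$. By \eqref{eq:scales} and the argument for \eqref{eq:cov-tail},
\begin{gather*}
n|\E W_{1j}|\le\mu_1+\mu_q\tau^{1-q}\le2\eps,\qquad n\E|W_{1j}|^3\le\mu_q\tau^{3-q}\le\eps\tau^2,\\
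|n\E[W_{1j}W_{1k}]-R_{jk}|\le\varpi+2\mu_q\tau^{2-q}\le3\eps\tau.
\end{gather*}
In particular, $n\E W_{1j}^2\in[\frac12,2]$. Lyapunov's inequality then gives $n^{-1/2}\le3\eps\tau^2\le\tau$.

Let $w_j:=W_{1j}^2-1/n$. The preceding bounds and H\"older's inequality yield $|w_j|\le\tau^2$ and
\[
n|\E w_j|\le3\eps\tau,\quad n\E|W_{1j}w_k|\le C\eps\tau^2,\quad n\E|w_jw_k|\le C\eps\tau^3,\quad n\E|w_j|^3\le C\eps\tau^5.
\]
Substitute these into $\zeta_{1\alpha}=\omega W_{1j}-btw_j$ and use $t\tau\le1$.
\end{proof}

In the next two lemmas, $A$ and $\Lambda$ are the functions from the proofs of \eqref{eq:upper} and \eqref{eq:lower}. The random vectors $\zeta$ and $J$ may be arbitrarily dependent, and $\norm{\zeta}\le1/(5\beta)$.

\begin{lemma}\label{lem:decouple}
Let $J$ have finite nonnegative entries. Let $J^{(1)},\ldots,J^{(5)}$ be independent copies of $J$, independent of $\zeta$. Then, for every $x$,
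\[
\E f\big(A(x+\zeta+J)\big)\le\E f\big(A(x+\zeta+J^{(1)}+\cdots+J^{(5)})\big).
\]
\end{lemma}
\begin{proof}[\bfseries Proof of Lemma~\ref{lem:decouple}]
Put $H:=1+A(x+\zeta)$ and $\psi(y):=\{A(x+y)-A(x)\}/\{1+A(x)\}$. Adding $\zeta$ multiplies each term of $A$ by a factor in $[e^{-1/5},e^{1/5}]$, and $e^{2/5}<3/2$. Also, $u\mapsto e^{\beta u}-1$ is superadditive on $[0,\infty)$. Hence
\begin{align*}
1+A(x+\zeta+J)&\le H\{1+\tfrac32\psi(J)\},\\
1+A\big(x+\zeta+\textstyle\sum_lJ^{(l)}\big)&\ge H\{1+\tfrac23\textstyle\sum_l\psi(J^{(l)})\}.
\end{align*}
Let $\E'$ denote expectation under the density $H^{-1}/\E H^{-1}$, which takes values in $[\frac23,\frac32]$. Since $1-f(y)=1/(1+y)$, it suffices to prove
\begin{equation}\label{eq:laplace}
\E'\frac1{1+\frac32\psi(J)}\ge\E\frac1{1+\frac23\sum_l\psi(J^{(l)})}.
\end{equation}
For $v\ge0$, let $\chi:=e^{-2v\psi(J)/3}$ and $z:=\E\chi\in(0,1]$. The density bounds, applied to $\chi$ and $1-\chi$, give
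\[
\E'\chi\ge\tfrac23z\vee\{1-\tfrac32(1-z)\}\ge z^2.
\]
For the last step, use the first term when $z\le2/3$ and the second otherwise. By Jensen's inequality,
\[
\E'e^{-3v\psi(J)/2}=\E'\chi^{9/4}\ge z^{9/2}\ge z^5=\E e^{-2v\sum_l\psi(J^{(l)})/3}.
\]
Integrating against $e^{-v}\,dv$ on $[0,\infty)$ proves \eqref{eq:laplace}.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $J$ have entries in $[0,\infty]$. Let $\xi\in[0,\infty]$ be independent of $\zeta$, with $\Pb(\xi>v)\ge8\max_\alpha\Pb(J_\alpha>v)$ for all $v\ge0$. Then, for every $x$ and $y$,
\[
\E f\big(\Lambda(x+\zeta,y+J)\big)\ge\E f\big(\Lambda(x+\zeta,y+\xi\one)\big).
\]
\end{lemma}
\begin{proof}[\bfseries Proof of Lemma~\ref{lem:scalar}]
We may assume that $\Lambda_0:=\Lambda(x,y)>0$. Write $\Lambda_\zeta:=\Lambda(x+\zeta,y)$, and let $w(x)$ be the probability vector proportional to $(e^{\beta(2x_\alpha-y_\alpha)})_\alpha$. Then $|\log(\Lambda_\zeta/\Lambda_0)|\le3/5$ and $w_\alpha(x+\zeta)\le e^{4/5}w_\alpha(x)$. Define
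\[
\psi(z,u):=f(z)-f(ze^{-\beta u})=\int_0^u\frac{\beta ze^{-\beta v}}{(1+ze^{-\beta v})^2}\,dv.
\]
The logarithm of the integrand is $1$-Lipschitz in $\log z$. So $\psi(\Lambda_\zeta,u)$ and $\psi(\Lambda_0,u)$ differ by a factor of at most $e^{3/5}$. We have $\Lambda(x+\zeta,y+J)=\Lambda_\zeta\sum_\alpha w_\alpha(x+\zeta)e^{-\beta J_\alpha}$, and $f$ is concave. Hence
\begin{align*}
\E\big[f(\Lambda_\zeta)-f(\Lambda(x+\zeta,y+J))\big]
&\le\E\sum_\alpha w_\alpha(x+\zeta)\psi(\Lambda_\zeta,J_\alpha)
\le e^{7/5}\max_\alpha\E\psi(\Lambda_0,J_\alpha)\\
&\le\frac{e^{7/5}}8\E\psi(\Lambda_0,\xi)\le\frac{e^2}8\E\psi(\Lambda_\zeta,\xi).
\end{align*}
Since $e^2<8$ and $\psi(\Lambda_\zeta,\xi)=f(\Lambda_\zeta)-f(\Lambda(x+\zeta,y+\xi\one))$, the claim follows.
\end{proof}

The last two lemmas concern only the Gaussian vector. In them we index $G_\alpha=\omega Z_j$ by $\alpha=(j,\omega)$, so that $\max_\alpha G_\alpha=\norm{Z}$. Call $(k,\omega')$ \emph{far} from $(j,\omega)$ if $k\notin\Nc_j$, and \emph{near} otherwise. This relation is symmetric. For fixed $\alpha$, the residual $G-G_\alpha\Gamma_{\cdot\alpha}$ is independent of $G_\alpha$. If we keep the residual fixed and raise $G_\alpha$ by $v\ge0$, then every coordinate rises by at most $v$, and every far coordinate by at most $rv$.

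\begin{lemma}\label{lem:local}
Let $u\in[0,\infty)^d$ be a random vector independent of $Z$. For every $s\ge0$,
\[
\Pb\Big(\max_j(|Z_j|+u_j)>s\Big)\le\bar F(s)\,\max_k\E\exp\Big(\frac{1+s}{(1-r)^2}\max_{j\in\Nc_k}u_j\Big).
\]
\end{lemma}
\begin{proof}[\bfseries Proof of Lemma~\ref{lem:local}]
Write $\lambda_s:=(1+s)/(1-r)^2$ and $u_k^*:=\max_{j\in\Nc_k}u_j$. Let $K$ be the smallest maximizer of $|Z_k|$. By independence, it suffices to prove for deterministic $u$ that
\begin{equation}\label{eq:local}
\Pb\Big(\norm{Z}\le s<\max_j(|Z_j|+u_j)\Big)\le\E\big[(e^{\lambda_su_K^*}-1)\one\{\norm{Z}>s\}\big].
\end{equation}
Since $|Z_j|>0$ almost surely, replacing each $u_j$ by $u_j\wedge s$ leaves the left side unchanged. We therefore assume $u_j\le s$.

Let $\alpha^*$ be the first maximizer of $G_{(j,\omega)}+u_j$ in some fixed ordering. For $\alpha=(j,\omega)$, put $s_j:=s+ru_j/(1-r)$ and
\[
\mathcal A_\alpha:=\{\alpha^*=\alpha,\ \norm{Z}\le s\},\qquad
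\mathcal B_\alpha:=\{\alpha^*=\alpha,\ \norm{Z}>s,\ u_K^*\ge u_j\}.
\]
Fix the residual, and suppose that $\mathcal A_\alpha$ holds when $G_\alpha=z\in(s-u_j,s]$. Raise $G_\alpha$ to any $z'>s_j$. No coordinate rises more than $G_\alpha$, so still $\alpha^*=\alpha$. Every far coordinate is now at most
\[
s+r(z'-z)\le s+r(z'-s+u_j)<z'.
\]
Hence $K\in\Nc_j$. By symmetry $j\in\Nc_K$, and so $u_K^*\ge u_j$. As $z'>s$, the event $\mathcal B_\alpha$ holds.

It follows that $\Pb(\mathcal A_\alpha\mid G_\alpha=z)\le\Pb(\mathcal B_\alpha)/\bar\Phi(s_j)$ for $z\in(s-u_j,s]$. The left side of \eqref{eq:local} therefore equals
\[
\sum_\alpha\Pb(\mathcal A_\alpha,\ s-u_j<G_\alpha\le s)\le\sum_\alpha\Big(\frac{\bar\Phi(s-u_j)}{\bar\Phi(s_j)}-1\Big)\Pb(\mathcal B_\alpha).
\]
Since $s_j\le s/(1-r)$,
\[
\log\frac{\bar\Phi(s-u_j)}{\bar\Phi(s_j)}\le\int_{s-u_j}^{s_j}(1+z)\,dz\le\frac{u_j(1+s_j)}{1-r}\le\lambda_su_j.
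\]
The events $\mathcal B_\alpha$ are disjoint subsets of $\{\norm{Z}>s\}$, and $u_j\le u_K^*$ on $\mathcal B_\alpha$. This proves \eqref{eq:local}.
\end{proof}

\begin{lemma}\label{lem:gibbs}
Let $v_0=2\log D/\{(1-r)\beta\}$ and $0\le s\le(1-r)\beta/2$. Then
\[
\E\sum_\alpha\pi_\alpha(G)\one\{G_\alpha>s-v_0\}\ge\Big(1-\frac{8(1+s)}{(1-r)\beta}\Big)\bar F(s).
\]
\end{lemma}
\begin{proof}[\bfseries Proof of Lemma~\ref{lem:gibbs}]
The left side is at least $\bar F(s)-\sum_\alpha\E[\pi_\alpha(G)\one\{G_\alpha\le s-v_0,\ \norm{Z}>s\}]$. We bound the sum. Let
\[
y_\alpha:=e^{\beta G_\alpha}\Big/\sum_{\alpha'\text{ far from }\alpha}e^{\beta G_{\alpha'}},
\]
with $y_\alpha=\infty$ if no index is far from $\alpha$. From $1\wedge y\le2y/(1+y)$ we get $1\wedge y_\alpha\le2\sum_{\alpha'\text{ near }\alpha}\pi_{\alpha'}(G)$. Each index is near at most $2D$ indices, so
\begin{equation}\label{eq:count}
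\sum_\alpha\E\big[(1\wedge y_\alpha)\one\{G_\alpha>s\}\big]\le4D\bar F(s).
\end{equation}
Fix the residual, and regard $y_\alpha$ as a function of $G_\alpha$. If $G_\alpha=s-v$ with $v\ge0$, and $\norm{Z}>s$, then for every $z'>s$,
\[
\pi_\alpha(G)\le e^{-\beta v}\wedge y_\alpha(s-v)\le e^{-(1-r)\beta v}\{1\wedge y_\alpha(z')\}.
\]
Averaging over the residual and over $z'$ gives
\[
\E\big[\pi_\alpha(G)\one\{\norm{Z}>s\}\mid G_\alpha=s-v\big]\le e^{-(1-r)\beta v}\,\frac{\E[(1\wedge y_\alpha)\one\{G_\alpha>s\}]}{\bar\Phi(s)}.
\]
Multiply by $\phi(s-v)\le(1+s)\bar\Phi(s)e^{sv}$, integrate over $v\ge v_0$, and use \eqref{eq:count}. The sum in question is at most
\[
4D(1+s)\bar F(s)\int_{v_0}^\infty e^{-(1-r)\beta v/2}\,dv=\frac{8(1+s)}{(1-r)\beta}\bar F(s).\qedhere
\]
\end{proof}

\subsection{Gaussian approximation}
The next proposition absorbs the whole Lindeberg error into a shift. It leaves no additive remainder, which is why the final bound is relative.

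\begin{proposition}\label{prop:swap}
Let $\kappa\in\{0,1\}$, and let $(u_\alpha)$ and $(v_\alpha)\ne0$ be nonnegative weights on $I^+$ or on $I^-$. Define
\[
\Psi(x):=f\left(\frac{\sum_\alpha u_\alpha e^{(\kappa+1)\beta x_\alpha}}{\sum_\alpha v_\alpha e^{\kappa\beta x_\alpha}}\right).
\]
There is an absolute constant $C_0$ such that, in the setting of Section~\ref{sec:sketch},
\[
\E\Psi(G-C_0\eps\one)\le\E\Psi(S)\le\E\Psi(G+C_0\eps\one).
\]
\end{proposition}
\begin{proof}[\bfseries Proof of Proposition~\ref{prop:swap}]
Assume $u\ne0$, since otherwise $\Psi=0$, and put $\delta:=C_0\eps/n$. By replacing one summand of $S$ at a time, it suffices to show for each fixed $x$ that
\begin{equation}\label{eq:one-row}
\E\Psi(x+n^{-1/2}G-\delta\one)\le\E\Psi(x+\zeta_1)\le\E\Psi(x+n^{-1/2}G+\delta\one).
\end{equation}
Let $w^1$ and $w^0$ be the probability vectors proportional to the terms of the numerator and the denominator at $x$. Write $\Psi_0:=\Psi(x)$ and
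\[
P_1(y):=\sum_\alpha w^1_\alpha e^{(\kappa+1)\beta y_\alpha},\quad
P_0(y):=\sum_\alpha w^0_\alpha e^{\kappa\beta y_\alpha},\quad
P:=\Psi_0P_1+(1-\Psi_0)P_0.
\]
Direct calculation gives
\[
\Psi(x+y)-\Psi_0=\Psi_0(1-\Psi_0)\varphi(y),\qquad\varphi:=(P_1-P_0)/P.
\]
We have $\varphi(0)=0$. The gradient $\nabla\varphi(0)=\beta\{(\kappa+1)w^1-\kappa w^0\}$ has entries summing to $\beta$, and $\ell_1$ norm at most $3\beta$. The entrywise $\ell_1$ norm of $\nabla^2\varphi(0)$ is at most $C\beta^2$.

For the remainder, let $\langle\cdot\rangle$ denote averaging over $\alpha$ with weights $(w^0+w^1)/2$. Consider $\theta\mapsto\varphi(\theta y)$ on $[0,1]$. The derivatives of order $l\le3$ of $P_1-P_0$ and of $P$ along this segment are bounded by $C\langle|\beta y_\alpha|^le^{2\beta|y_\alpha|}\rangle$. Jensen's inequality gives $1/P(\theta y)\le2\langle e^{2\beta|y_\alpha|}\rangle$. Each term in the third derivative of the quotient has at most four factors of the first kind, of total order three, and at most four factors $1/P$. For nonnegative increasing functions of $|y_\alpha|$, the product of the averages is at most the average of the product, by Chebyshev's association inequality. Thus
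\[
\Big|\frac{d^3}{d\theta^3}\varphi(\theta y)\Big|\le C\beta^3\big\langle|y_\alpha|^3e^{16\beta|y_\alpha|}\big\rangle.
\]
The weights depend only on $x$. So the expected remainder involves only marginal moments.

Let $\Upsilon:={\rm tr}(\nabla^2\varphi(0)\Gamma)/(2n)$. Taylor's formula, Lemma~\ref{lem:moments} and $\beta\tau=1/10$ give
\[
\E\varphi(\zeta_1)=\Upsilon+O(\beta\eps/n).
\]
That lemma also gives $\beta\le\sqrt n$ and $\beta^3n^{-3/2}\le C\beta\eps/n$. Provided $\beta\delta\le1$, we therefore have
\[
\E\varphi(n^{-1/2}G\pm\delta\one)=\Upsilon\pm\beta\delta+O(\beta^2\delta^2+\beta\eps/n).
\]
The implicit constants are absolute, and $\beta\delta\le C_0\eps\tau\le C_0c^2$. Choose $C_0$ large, and then $c$ small. The term $\beta\delta=C_0\beta\eps/n$ then dominates all the errors, which proves \eqref{eq:one-row}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
The notation in this section is independent of that in Section~\ref{sec:proof}. Let $G_j$, $j\le m$, and $H_k$, $k\le D/2$, be independent standard normal variables. Put
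\[
H^*:=\max_k|H_k|,\qquad\nu:=(\E H^*)^2/4,\qquad\gamma:=(B_0/\nu)^{1/q}n^{1/q-1/2},\qquad g_0:=\log^{1/2}(em).
\]
Standard bounds for Gaussian maxima give $\nu\asymp\E(H^*)^2\asymp\log(eD)$. Hence $g_0\gamma\nu\asymp\rho$. Since $\gamma\nu\ge(\nu/n)^{1-1/q}\sqrt n$ and $\rho$ is small, we have $\nu\le n$, and so $n\gamma^2\ge1$. We will use
\begin{equation}\label{eq:small}
\nu/n\le\nu\gamma^2\le C\rho^2/g_0^2,\qquad g_0^3/\sqrt n\le\rho^3.
\end{equation}

Index the coordinates by $(j,k,\omega)$, with $j\le m$, $k\le D/2$ and $\omega=\pm1$. Let $\xi_j$ and $\chi_k$ be independent uniform signs. Independently of them, choose the whole vector according to
\[
X_{1,(j,k,\omega)}=\begin{cases}\xi_j\ \text{ for all }(j,k,\omega),&\text{with probability }1-\nu/n,\\
\omega\gamma\sqrt n\,\chi_k\ \text{ for all }(j,k,\omega),&\text{with probability }\nu/n.\end{cases}
\]
Every coordinate has variance $\sigma^2=1-\nu/n+\nu\gamma^2\ge1$. Thus $B\le1+\nu\gamma^qn^{q/2-1}\le2B_0$. By \eqref{eq:small}, coordinates with the same $j$ have correlation $1-O(\rho^2)$, and all other correlations are $O(\rho^2)$. So every neighborhood has $D$ elements. The matching Gaussian vector can be realized so that
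\begin{equation}\label{eq:Z-example}
\sigma\norm{Z}=\sqrt{1-\nu/n}\,\max_j|G_j|+\gamma\sqrt\nu\,H^*.
\end{equation}
In particular, $g\asymp g_0$.

Let $N\sim{\rm Bin}(n,\nu/n)$ count the observations of the second kind. Let $\Xi:=\max_k|\sum_i\chi_{ik}|\le N$, where the sum runs over those observations. Let $S_j:=\sum_i\xi_{ij}$, summed over the others. All coordinates of $T_n$ have the same denominator. For $N<n$, the event $\norm{T_n}\le t$ is therefore equivalent to
\[
\frac{\max_j|S_j|}{\sqrt{n-N}}\le\theta_t:=t\sqrt{1+\frac{n\gamma^2N}{n-N}}-\gamma\,\Xi\sqrt{\frac n{n-N}}.
\]
Write $F_0(x):=(2\Phi(x_+)-1)^m$. We claim that, uniformly in $t$,
\begin{equation}\label{eq:T-example}
\Pb(\norm{T_n}\le t)=\E[F_0(\theta_t)\one\{N\le n/2\}]+O(\rho^3+\nu/n).
\end{equation}
Indeed, $\Pb(N>n/2)\le2\nu/n$. Condition on $(N,\Xi)$ with $N\le n/2$. Cram\'er's theorem \citep[Chapter VIII]{petrov1975} gives
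\[
\Pb(|S_1|>x\sqrt{n-N}\mid N,\Xi)=2\bar\Phi(x)\{1+O((1+x)^3/\sqrt n)\}\qquad\text{for }1\le1+x\le c_1n^{1/6},
\]
where the absolute constant $c_1$ is chosen to make the relative error at most $1/2$. By the mean value theorem, the $m$th powers of the two distribution functions then differ by at most
\[
Cn^{-1/2}(1+x)^3\{1\wedge m\bar\Phi(x)\}\le Cg_0^3/\sqrt n.
\]
At the right endpoint, both maxima have tail probability $O(g_0^3/\sqrt n)$. Monotonicity covers larger $x$, and \eqref{eq:T-example} follows.

\paragraph{The bound for $\Delta_n^X$.}
Choose $t$ with $F_0(t)=1/2$. Then $m\bar\Phi(t)\asymp1$ and $t\asymp g_0$. For $|x-t|\le c/g_0$ we have $m\phi(x)\asymp g_0$. Differentiating $F_0$ gives $F_0'(t)\asymp g_0$, and $|F_0''|\le Cg_0^2$ on this interval. Hence
\begin{equation}\label{eq:F0}
F_0(t+u)=\tfrac12+uF_0'(t)+O(g_0^2u^2)\qquad\text{for all }u\in\Real,
\end{equation}
the case $|u|>c/g_0$ being trivial. Recall that $\E H^*=2\sqrt\nu$. From \eqref{eq:small}, \eqref{eq:Z-example} and \eqref{eq:F0},
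\[
\Pb(\norm{Z}\le t)=\E F_0\bigg(\frac{t\sigma-\gamma\sqrt\nu H^*}{\sqrt{1-\nu/n}}\bigg)=\tfrac12-2\gamma\nu F_0'(t)+O(\rho^2).
\]
On $\{N\le n/2\}$ we have $\theta_t\ge t-\sqrt2\gamma N$. Also $\E N=\nu$ and $\E N^2\le C\nu^2$. So \eqref{eq:T-example} and \eqref{eq:F0} give
\[
\Pb(\norm{T_n}\le t)\ge\tfrac12-\sqrt2\,\gamma\nu F_0'(t)-C\rho^2.
\]
Since $\gamma\nu F_0'(t)\asymp\rho$ and $\rho$ is small, $\Delta_n^X\ge c\rho$.

\paragraph{The bound for $\Delta_n$.}
Let $m=1$ and $D=2$. Then $\nu=1/(2\pi)$, $\gamma\asymp\rho$ and $1/n\le\gamma^3$. For $0\le t\le2\gamma$ and $N\le n/2$,
\[
\theta_t=t-\gamma\Xi+O(\gamma^3N+\gamma N^2/n).
\]
The function $F_0$ is Lipschitz, and $F_0(x)=\sqrt{2/\pi}\,x_++O(x_+^3)$. By \eqref{eq:T-example},
\[
F(t):=\Pb(\norm{T_n}\le t)=\sqrt{2/\pi}\,\{p_0t+p_1(t-\gamma)_+\}+O(\gamma^3),\qquad0\le t\le2\gamma,
\]
where $p_l:=\Pb(\Xi=l)$. Here $p_0\ge1-\nu$ and $p_1\ge\Pb(N=1)\ge\nu(1-\nu)>1/8$. Take $s=1/20$ and $t_\pm=(1\pm s)\gamma$. Then
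\[
F(t_-)F(t_+)-F(\gamma)^2=\frac2\pi\gamma^2p_0s\{(1-s)p_1-sp_0\}+O(\gamma^4)\ge c\gamma^2.
\]
For any centered Gaussian vector $Z'$, the function $\widetilde F(t):=\Pb(\norm{Z'}\le t)$ is log-concave, because Gaussian measures are log-concave \citep{prekopa1973}. Thus $\widetilde F(t_-)\widetilde F(t_+)-\widetilde F(\gamma)^2\le0$. Let $\Delta:=\sup_t|F(t)-\widetilde F(t)|$. Since $F\le C\gamma$ at all three points, subtracting the two inequalities gives $c\gamma^2\le C(\gamma\Delta+\Delta^2)$. Hence $\Delta\ge c\gamma$ for every choice of $Z'$, and so $\Delta_n\ge c\rho$.\qed

\end{document}
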